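# Almost Surely Optimal Adaptive Control with Arbitrary Gaussian Process Numerators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process prior on a transfer function can serve as an uncertainty model for robust control when its realizations lie in $H_\infty$. We show that a controller which keeps learning does not need this property of the numerator. Consider a scalar discrete-time plant $Ay=Bu+d$ with white Gaussian noise $d$ and a Gaussian prior on $(A,B)$. The denominator $A$ is an $H_\infty$ process, continuous and nonzero on the unit circle. The numerator $B$ is any strictly causal Gaussian process analytic for $|z|>1$. We construct a controller whose average quadratic cost converges almost surely to the least cost attainable with the plant known. For almost every unstable realization without an unstable pole-zero cancellation, this cost is finite exactly when $\log(1+\mathbb E|B|^2)$ has bounded circular means. For Hermitian stationary numerators, this condition is square summability. The guarantees are asymptotic, and they can fail for a non-Gaussian prior.

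## 1. Introduction

Gaussian processes are standard priors for linear system identification, both in the time domain (Pillonetto and De Nicolao, 2010) and in the frequency domain (Lataire and Chen, 2016). Devonport, Seiler and Arcak (2022, 2023) proposed using one such prior for both identification and control. They gave conditions on its covariance under which almost every realization lies in $H_\infty$, as robust control requires. Even then, a fixed linear controller can typically be certified only on a credible set, because a Gaussian law has unbounded support (von Rohr et al., 2021). This leaves open the question behind their proposal: under which Gaussian priors can one learn to control the plant with probability one, and how well?

For plants of finite order, the answer belongs to the theory of self-tuning regulators (Åström and Wittenmark, 1973; Chen and Guo, 1991). In particular, Guo (1996) attains the optimal quadratic cost without assuming stability or minimum phase. Estimation of infinite-order models has been studied for absolutely summable coefficients (Guo et al., 1990). Regret bounds are available for stable or pre-stabilized plants with decaying impulse responses (Lale et al., 2020; Simchowitz et al., 2020). Robust adaptive controllers tolerate unmodeled dynamics of small gain (Cusumano and Poolla, 1988; Chen et al., 2021). In all of these settings, the plant is close in induced gain to a model of finite order. A numerator outside $H_\infty$ is at infinite distance from every polynomial in that sense.

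This paper answers the question for scalar plants $Ay=Bu+d$ driven by white Gaussian noise. We require $A$ to be an $H_\infty$ process that is continuous and nonzero on the unit circle, and $B$ to be strictly causal and analytic for $|z|>1$. Theorem 2 shows that for **every** Gaussian prior of this kind, one controller attains almost surely the optimal average cost of the realized plant. The plant may have infinite order, unknown delay, infinitely many nonminimum-phase zeros, and an unknown finite number of unstable poles. Theorem 1 decides when the cost is finite, through a necessary and sufficient condition on the frequency-domain variance of $B$. Proposition 2 shows that the Gaussian assumption cannot be dropped.

The main tool is Lemma 3. A Gaussian process in $H_2$ may have infinite gain, but it has finite gain on martingale differences, even when they depend on the process. Bayesian updates are martingale differences, and we build the input from them. We borrow the Bayesian reading of least squares from Sternby (1977) and Kumar (1990), diminishing excitation from Chen and Guo (1991), and restarts triggered by signal growth from the switching literature (Mårtensson, 1985; Chen et al., 2021).

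Sections 2 and 3 fix the notation and the model. Section 4 determines when a known plant has finite cost, and Section 5 attains that cost by learning.

## 2. Notation

We use the delay variable $\zeta=z^{-1}$, so the region $|z|>1$ becomes the unit disk $\mathbb D$, with boundary $\mathbb T$. Integrals over $\mathbb T$ use normalized arc length. Signals and filters are real power series $s=\sum_{t\ge0}s_t\zeta^t$, and $\mathsf S s=(s-s_0)/\zeta$ is the backward shift. The $H_2$ norm is $\|s\|$ and the $H_\infty$ norm is $\|s\|_\infty$. We put

$$[s]_T=\sum_{t<T}s_t\zeta^t,\qquad \|s\|_{[T]}=\|[s]_T\|,\qquad \operatorname{rms}(s)=\limsup_{T\to\infty}T^{-1/2}\|s\|_{[T]}.$$

An analytic function $f$ has *bounded type* if $\sup_{r<1}\int\log(1+|f(r\zeta)|)<\infty$, or equivalently if it is a quotient of $H_2$ functions. For this fact, inner-outer factorization and Beurling's theorem, see Duren (1970).

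A sequence $\eta$ is *white* for a filtration $(\mathcal G_t)$ if $\eta_t$ is standard normal, $\mathcal G_{t+1}$-measurable and independent of $\mathcal G_t$. A sequence $m$ is *predictable* if $m_t$ is $\mathcal G_t$-measurable. For such sequences (Lai and Wei, 1982), almost surely

$$\sum_{t<T}m_t\eta_t=o\big(\|m\|_{[T]}^2\big)+O(1).\tag{1}$$

We also use the inequalities of Doob and Burkholder and the conditional Borel–Cantelli lemma (Hall and Heyde, 1980).

## 3. Preliminaries

### 3.1 Gaussian Plant Models

The plant starts from rest and obeys

$$Ay=Bu+d,\qquad A(0)=1,\quad B(0)=0,\tag{2}$$

where the $d_t$ are independent standard normal variables, independent of $(A,B)$.

**Definition 1.** A *Gaussian plant model* is a random pair $(A,B)$ as in (2), with jointly Gaussian coefficients, such that almost surely both series converge on $\mathbb D$ and $A$ extends continuously to $\overline{\mathbb D}$ with no zero on $\mathbb T$. We write $k(\zeta)=\mathbb E|B(\zeta)|^2$.

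Nonzero means and degenerate covariances are allowed. We factor $A=D\Theta$, where the polynomial $D$ carries the finitely many zeros of $A$ in $\mathbb D$ and $D(0)=1$. Then $\Theta$ and $1/\Theta$ are in $H_\infty$.

**Example 1.** Let $f=\sum a_nX_n\zeta^n$, with independent standard normal $X_n$. These are the Hermitian stationary processes of Devonport et al. (2022). We may take $B=\zeta f$ whenever the series converges on $\mathbb D$.

For their geometric process, $a_n^2=\alpha^n$ with $0<\alpha<1$, we may also take $A=1+\zeta f$. Indeed, a zero on $\mathbb T$ would require $X_0$ to equal one of the finitely many real values of an independent real-analytic curve.

### 3.2 Controllers and Cost

A *controller* chooses $u_t$ as a measurable function of $y_0,\dots,y_t$ and $\xi_0,\dots,\xi_t$. Here $\xi$ is its own standard white noise, independent of $(A,B,d)$. Define

$$J_T=\frac1T\sum_{t<T}(y_t^2+u_t^2),\qquad J^*=\inf\big\{\|Y\|^2+\|U\|^2:\ Y,U\in H_2,\ AY-BU=1\big\},$$

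with $\inf\emptyset=\infty$. We call the pairs in this infimum *feasible*. Any other positive weight on $u_t^2$ can be absorbed into $B$.

## 4. Characterizing Stabilizable Gaussian Process Models

We first show that no controller improves on $J^*$. The next two results hold for any law of $(A,B)$, and for controllers that are told $(A,B)$.

**Lemma 1.** *Almost surely, the following holds. Every sequence of times $T\to\infty$ along which $J_T$ is bounded has a subsequence along which the limits*

$$Y^\eta_j=\lim\frac1T\sum_{t<T-j}y_{t+j}\eta_t,\qquad U^\eta_j=\lim\frac1T\sum_{t<T-j}u_{t+j}\eta_t$$

*exist for all $j\ge0$ and $\eta\in\{d,\xi\}$. Along any such subsequence,*

$$AY^d-BU^d=1,\qquad AY^\xi-BU^\xi=0,\qquad \|Y^d\|^2+\|U^d\|^2\le\liminf J_T.$$

**Proof.** The limits exist by Cauchy–Schwarz and a diagonal argument. Any finite family of the vectors $T^{-1/2}[\zeta^jd]_T$ is asymptotically orthonormal, so Bessel's inequality gives the last assertion.

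For fixed $j$, set

$$m_t=\sum_{l=0}^j\big(A_ly_{t+j-l}-B_lu_{t+j-l}\big)-d_{t+j}.$$

By (2), $m_t$ is minus the corresponding sum over $l>j$. It therefore depends only on $(A,B)$ and on noise before time $t$. The displayed formula shows that $\|m\|_{[T-j]}^2=O(T)$ along the subsequence, so (1) gives $T^{-1}\sum_{t<T-j}m_t\eta_t\to0$. The finitely many boundary terms are $O(\sqrt T)\,o(\sqrt T)$. Passing to the limit gives the $j$th coefficient of each identity. ∎

**Proposition 1.** *Every controller has $\liminf J_T\ge J^*$ almost surely.*

**Proof.** If the lower limit is finite, apply Lemma 1 to a sequence attaining it. ∎

The condition that decides finiteness of $J^*$ is

$$\sup_{r<1}\int\log\big(1+k(r\zeta)\big)<\infty.\tag{3}$$

**Lemma 2.** *Consider a Gaussian plant model. If (3) fails, then almost surely $B$ is not of bounded type. If (3) holds, there is a deterministic, zero-free, real $W$ with $\|W\|_\infty\le1$ such that $h=WB$ satisfies $\mathbb E\|h\|^2\le1$. Moreover, $W$ and $h$ almost surely have no nonconstant common inner factor.*

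**Proof.** Gaussian variables that tend to zero almost surely do so in $L^2$. Hence $\zeta\mapsto B(\zeta)$ is analytic with values in $L^2(\mathbb P)$. It follows that $\log(1+k)$ is subharmonic, and the integral in (3) is nondecreasing in $r$.

Every complex Gaussian variable $X$ with $\mathbb E|X|^2>0$ satisfies $\mathbb P(|X|^2\le\epsilon\,\mathbb E|X|^2)\le C\sqrt\epsilon$. Thus

$$Z=\log^+\frac{1+k}{1+|B|^2}$$

has $\mathbb EZ^2\le C$ throughout $\mathbb D$. By Fatou's lemma, there is almost surely a sequence $r_m\to1$ along which $\int Z(r_m\zeta)^2$ is bounded. Since $\log(1+k)\le\log(1+|B|^2)+Z$, the first assertion follows.

Suppose (3) holds. Choose $W$, with $W(0)>0$, so that $-\log|W|^2$ is the least harmonic majorant of $\log(1+k)$. Its coefficients are real because $k(\bar\zeta)=k(\zeta)$. We have $|W|^2(1+k)\le1$, which gives both norm bounds. Minimality of the majorant means that $\ell=-\log(|W|^2(1+k))\ge0$ satisfies $\int\ell(r\zeta)\to0$.

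Let $I$ be a common inner factor of $W$ and $h$. Then

$$0\le-\log|I|^2\le\ell+Z+\log^+\big(|W/I|^2+|h/I|^2\big).$$

The right side is uniformly integrable on the circles of radius $r_m$, and the left side tends to zero almost everywhere. Since $I$ has no zeros, $\log|I(0)|=\lim\int\log|I(r_m\zeta)|=0$. So $I$ is constant. ∎

**Theorem 1.** *For a Gaussian plant model, the following hold almost surely.*

1. *If (3) holds, then $J^*<\infty$ if and only if $A$ and $B$ have no common zero in $\mathbb D$.*
2. *If (3) fails, then $J^*=\infty$ when $A$ has a zero in $\mathbb D$, and $J^*=\|1/A\|^2$ otherwise.*

**Proof.** A common zero rules out $AY-BU=1$. If there is none and (3) holds, interpolation gives a polynomial $V$ such that $(hV+1)/A$ is analytic on $\mathbb D$. Then $Y=(hV+1)/A$ and $U=WV$ are feasible.

A feasible pair with $U\ne0$ makes $B=(AY-1)/U$ a function of bounded type. If (3) fails, Lemma 2 therefore leaves only $U=0$ and $Y=1/A$. ∎

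**Example 2.** For the stationary numerator of Example 1, condition (3) is $\sum a_n^2<\infty$. In this case the first assertion of Lemma 2 is classical (Kahane, 1985). If $a_{2^j}=1/j$ for $j\ge1$ and the other coefficients vanish, then (3) holds, although $B$ is almost surely unbounded by Sidon's theorem. Condition (3) also admits processes outside $H_2$, such as $B=X_0\,\zeta\exp\frac{1+\zeta}{1-\zeta}$.

**Remark 1.** The condition $\sum a_n<\infty$ of Devonport et al. (2022) characterizes almost sure BIBO stability. It is sufficient for membership in $H_\infty$ but, contrary to the statement there, not necessary: $a_n=1/(n+1)$ gives continuous realizations (Kahane, 1985).

## 5. Gaussian Process Regression in the Feedback Loop

### 5.1 The Gain of a Gaussian Process on Martingale Differences

The next lemma takes the place of an $H_\infty$ bound. It assumes no independence between $f$ and the filtration.

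**Lemma 3.** *Let $f$ have jointly Gaussian coefficients, with $\beta^2=\mathbb E\|f\|^2<\infty$. Let $\eta$ be white, and let $b,c$ be predictable with $|b_t|\le1$ and $\sum c_t^2\le1$. Then, for an absolute constant $C$,*

$$\mathbb E\sup_{T\ge1}\frac1T\Big\|f\sum_tb_t\eta_t\zeta^t\Big\|_{[T]}^2\le C\beta^2,\qquad
\mathbb E\sup_{T,\tau\ge1}\frac1{T+\tau}\Big\|f\sum_t\sqrt{t+\tau}\,c_t\eta_t\zeta^t\Big\|_{[T]}^2\le C\beta^2.$$

**Proof.** For the first bound it suffices to consider $T=2^j$. Put $s_t=b_t\eta_t$, with $s_t=0$ for $t<0$. Let $f^{(l)}=[f]_{2^l}$, $f^{(-1)}=0$ and $\beta_l^2=\mathbb E\|f^{(l)}-f^{(l-1)}\|^2$. The trigonometric polynomial $Q_l=|f^{(l)}|^2-|f^{(l-1)}|^2$ has degree less than $2^l$. Therefore

$$\|fs\|_{[T]}^2\le\int|f^{(j)}|^2|[s]_T|^2=\|f^{(j)}\|^2\|s\|_{[T]}^2+\sum_{l=0}^j\int Q_lM_{l,j},\tag{4}$$

where

$$M_{l,j}(\zeta)=2\operatorname{Re}\sum_{t<2^j}s_t\sum_{0<m<2^l}s_{t-m}\zeta^m.$$

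Both sums in $M_{l,j}$ are sums of martingale differences. Two applications of the Burkholder and Minkowski inequalities give $\|M_{l,j}(\zeta)\|_{L^4(\mathbb P)}\le C2^{(j+l)/2}$. Equivalence of Gaussian moments and Cauchy–Schwarz give $\int\|Q_l\|_{L^4(\mathbb P)}\le C\beta\beta_l$.

Write the last sum in (4) as $2^jE_j$. Then

$$\|E_j\|_{L^2(\mathbb P)}\le C\beta\sum_{l\le j}2^{(l-j)/2}\beta_l.$$

Young's inequality gives $\sum_j\mathbb EE_j^2\le C\beta^4$, so $\mathbb E\sup_j|E_j|\le C\beta^2$. The other term of (4), divided by $T$, is at most $\|f\|^2\sup_T\|\eta\|_{[T]}^2/T$. Its mean is at most $C\beta^2$ by Cauchy–Schwarz and Doob's inequality for reversed martingales.

For the second bound, let $\mu(\zeta)=\sup_T|\sum_{t<T}c_t\eta_t\zeta^t|$ on $\mathbb T$. The exponential supermartingale inequality gives $\mathbb E\mu(\zeta)^4\le C$. Summation by parts bounds the supremum in the statement by $4\int|f|^2\mu^2$. For almost every $\zeta$, the boundary value $f(\zeta)$ is Gaussian, so $\mathbb E|f(\zeta)|^2\mu(\zeta)^2\le C\,\mathbb E|f(\zeta)|^2$. Integration finishes the proof. ∎

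For deterministic $f\in H_2$, the first bound and polynomial approximation give

$$\|f\eta\|_{[T]}^2/T\to\|f\|^2\quad\text{almost surely.}\tag{5}$$

In the same way, empirical correlations of such signals converge to their stationary values.

### 5.2 The Posterior

In Sections 5.2 and 5.3 we assume (3). The controller chooses $v$ and applies $u=Wv$, so the plant becomes $Ay=hv+d$.

Let $\mathcal X$ be the product of the disk algebra and $H_2$, with $\|(A,h)\|_{\mathcal X}^2=\|A\|_\infty^2+\|h\|^2$. This space is separable. The parameter $\theta=(A,h)$ is a Gaussian element of $\mathcal X$, and is square integrable by Fernique's theorem.

Let $\mathcal F_t=\sigma(y_s,\xi_s:s<t)$. In the inner product of $H_2\times H_2$, the plant reads $y_t=\langle\psi_t,\theta\rangle+d_t$. The regressor $\psi_t$ lists the past values of $-y$ and $v$, so it is predictable and $\|\psi_t\|^2=\|y\|_{[t]}^2+\|v\|_{[t]}^2$.

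By induction, under any controller the posterior given $\mathcal F_t$ is Gaussian. Denote its mean by $\theta_t=(\hat A_t,\hat h_t)$ and its covariance by $\Sigma_t$. Define

$$\alpha_t=\langle\psi_t,\Sigma_t\psi_t\rangle,\qquad \nu_t=y_t-\langle\psi_t,\theta_t\rangle,\qquad g_t=\frac{\nu_t}{\sqrt{1+\alpha_t}},\qquad \kappa_t=\frac{\Sigma_t\psi_t}{\sqrt{1+\alpha_t}}.$$

The regression equations are $\theta_{t+1}=\theta_t+\kappa_tg_t$ and $\Sigma_{t+1}=\Sigma_t-\kappa_t\otimes\kappa_t$. Both $g$ and $\xi$ are white for $(\mathcal F_t)$.

Put $\varepsilon_t^2=\mathbb E[\|\theta-\theta_t\|_{\mathcal X}^2\mid\mathcal F_t]$. Taking traces, and using $\sqrt{1+\alpha_t}-1\le\langle\psi_t,\kappa_t\rangle$, we obtain

$$\sum_{s\ge t}\|\kappa_s\|^2\le\varepsilon_t^2,\qquad |\nu_t-g_t|\le\|\psi_t\|\,\|\kappa_t\|\,|g_t|.\tag{6}$$

We will also use that, almost surely,

$$\operatorname{rms}(\nu-g)=0\quad\Longrightarrow\quad\operatorname{rms}(d-g)=0.\tag{7}$$

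Indeed, $m=\nu-d$ is predictable once $\theta$ is added to the filtration. By (1), $\|\nu\|_{[T]}^2=\|d\|_{[T]}^2+(1+o(1))\|m\|_{[T]}^2+O(1)$. Under the hypothesis of (7), both $\|\nu\|_{[T]}^2$ and $\|d\|_{[T]}^2$ are $T+o(T)$, so $\operatorname{rms}(m)=0$.

### 5.3 Constructing the Controller

Consider parameters $\vartheta=(A',h')\in\mathcal X$ with $A'(0)=1$ and $h'(0)=0$. Call $\vartheta$ *regular* if $A'$ has no zero on $\mathbb T$ and shares no zero with $h'$ in $\mathbb D$. Let $n$ count the zeros of $A'$ with multiplicity. For $s$ with bounded coefficients, let $R_\vartheta s$ be the unique polynomial $q$ of degree less than $n$ such that $(s+h'q)/A'$ is analytic on $\mathbb D$. If $n=0$, then $q=0$.

**Lemma 4.** *Every regular parameter has a convex $\mathcal X$-neighborhood of regular parameters with the same $n$. On this neighborhood, the operator $R_\vartheta:\ell^\infty\to\mathbb R^n$ and its first two derivatives in $\vartheta$ are bounded, with increments of $\vartheta$ measured in $H_2\times H_2$.*

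**Proof.** By Rouché's theorem, there is $r<1$ such that every nearby $A'$ has exactly $n$ zeros in $\overline{\mathbb D}$, all in $|\zeta|<r$. The principal part of $(s+h'q)/A'$ is a strictly proper rational function with denominator of degree $n$. It therefore vanishes exactly when

$$\oint_{|\zeta|=r}\zeta^m\,\frac{s+h'q}{A'}\,d\zeta=0,\qquad 0\le m<n.$$

This linear system for $q$ is invertible at the given parameter. Its entries depend smoothly on the values of $A'$ and $h'$ on the contour, which are controlled by their $H_2$ norms. ∎

For regular $\vartheta$ and a polynomial $P$, define

$$V_\vartheta(P)=P+\zeta R_\vartheta\frac{h'P+1-A'}{\zeta},\qquad Y_\vartheta(P)=\frac{h'V_\vartheta(P)+1}{A'},\qquad F_\vartheta(P)=\big(Y_\vartheta(P),\,WV_\vartheta(P)\big).$$

These maps are affine in $P$, and $Y_\vartheta(P)\in H_2$. In particular, $F_\theta(P)$ is feasible when $\theta$ is regular. By Lemma 4, near a regular parameter $V_\vartheta(P)\in H_\infty$ and $F_\vartheta(P)\in H_2\times H_2$ are bounded and Lipschitz in $\vartheta\in\mathcal X$, with constants $C(1+\|P\|_\infty)$.

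A *plan* at time $t$ is a polynomial $\pi$ with $[\pi]_t=[v]_t$. It records past and intended inputs. Set

$$S_t^\pi(\vartheta)=\mathsf S^t\big(h'\pi-A'[y]_t\big).$$

If the parameter were $\vartheta$ and the noise stopped, the future output would be $S_t^\pi(\vartheta)/A'$. To *repair* the plan is to add $\zeta^tR_{\theta_t}S_t^\pi(\theta_t)$ to it. The repaired plan $\pi_t$ cancels the predicted unstable modes:

$$R_{\theta_t}S_t^{\pi_t}(\theta_t)=0.\tag{8}$$

The controller runs in stages $i=1,2,\dots$, starting at times $T_i$. Write $g^i=\sum g_t\zeta^t$, summed over the steps of stage $i$, and $g^{\ge T_i}=g-[g]_{T_i}$.

1. **Exploration.** If $i=1$ or stage $i-1$ failed, apply $v_t=\xi_t$ for at least one step and until $\varepsilon_t\le16^{-i}$. This time is $T_i$. Let $\pi_{T_i}$ be the repair of $[v]_{T_i}$, and reset $\tau=1+\|\pi_{T_i}\|_\infty^2$. Otherwise, stage $i$ starts when stage $i-1$ ends, with the same plan and the same $\tau$.

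2. **Design.** Let $\mathcal P_i=\{P:\deg P\le i,\ \|P\|_\infty\le i\}$. Let $P_i$ be the least-norm minimizer of $\|F_{\theta_{T_i}}(P)\|$ over $\mathcal P_i$. Denote the corresponding values of $V,Y,F$ by $V_i,Y_i,F_i$.

3. **Control.** At time $t$, observe $y_t$ and form $\tilde\pi=\pi_t+\zeta^t(P_ig_t+4^{-i}\xi_t)$. Apply its $t$th coefficient as $v_t$. Let $\pi_{t+1}$ be the repair of $\tilde\pi$ at time $t+1$.

4. **Stopping.** Before step $t$, the stage *fails* if $\theta_t$ is not regular or if
$$\|\pi_t\|+\|y\|_{[t]}>2^iw_t,\qquad w_t=\sqrt{t+\tau}.$$
Otherwise it *succeeds* if $t\ge N_i$ and $\varepsilon_t\le16^{-i-1}$.

No repair or design is needed at an irregular $\theta_t$, since the stage then fails. If this happens at $T_i$, put $F_i=0$.

The dwell time $N_i$ is the least integer above $T_i+2^{i+1}$ such that, given $\mathcal F_{T_i}$, with probability at least $1-2^{-i}$,

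$$\sum_{l<i}\|F_lg^l\|+\|F_ig^{\ge T_i}\|_{[T]}\le(\|F_i\|+1/i)\sqrt T\qquad\text{for all }T\ge N_i.\tag{9}$$

It exists by (5). The definition is not circular, because $g$ is white whatever the controller does later.

**Lemma 5.** *Almost surely, every exploration and every stage ends in finite time.*

**Proof.** We show that on the event that some phase lasts forever, the data determine $\theta$.

Suppose an exploration lasts forever. Then $v-\xi$ is a polynomial. Condition on $\theta$, $\xi$ and the history before the exploration. The remaining noise $d$ then shows that $hv+d$ is almost surely nonzero at the zeros of $A$. Thus the poles of the meromorphic function $y=(hv+d)/A$ determine $D$.

Next, the correlations of $Dy=(h/\Theta)v+d/\Theta$ with $\xi$ determine $h/\Theta$, and hence the signal $d/\Theta$. Its autocorrelations determine $|\Theta|$ on $\mathbb T$. Since $\Theta$ is outer and $\Theta(0)=1$, this determines $\theta$.

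Suppose stage $i$ lasts forever. Then $\|\psi_t\|=O(\sqrt t)$. Since $\sum\|\kappa_t\|^2g_t^2$ has finite mean, (6) and Kronecker's lemma give $\operatorname{rms}(\nu-g)=0$. By (7), correlations with $d$ equal correlations with the observed signal $g$. Lemma 1, applied to $Ay=hv+d$, therefore gives series computable from the data such that

$$AY^d-hU^d=1,\qquad AY^\xi=hU^\xi.$$

The value $v_t-4^{-i}\xi_t$ is known before $\xi_t$ is drawn, so (1) gives $U_0^\xi=4^{-i}\ne0$. The second identity now determines $h/A$, and the first determines $A$.

Finally, $\theta_t\to\theta_\infty=\mathbb E[\theta\mid\mathcal F_\infty]$ in $L^2(\mathbb P;\mathcal X)$ by martingale convergence. Hence $\varepsilon_t^2\to\mathbb E[\|\theta-\theta_\infty\|_{\mathcal X}^2\mid\mathcal F_\infty]$ in $L^1$. This limit vanishes on the event in question. There $\liminf\varepsilon_t=0$, which forces the phase to end. ∎

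### 5.4 Almost Sure Optimality

**Theorem 2.** *For every Gaussian plant model (Definition 1), there is a controller, depending only on the prior, such that*

$$\lim_{T\to\infty}J_T=J^*\qquad\text{almost surely.}$$

*In particular, under (3), it keeps the average power of $u$ and $y$ bounded for almost every plant whose factors $A,B$ have no common zero in $\mathbb D$.*

**Proof.** If (3) fails, take $u=0$ and use Theorem 1, Proposition 1 and (5). Otherwise use the controller of Section 5.3. By Proposition 1 and Theorem 1, it suffices to prove $\limsup J_T\le J^*$ on the event that $\theta$ is regular.

Below, $C$ and the meaning of "large $i$" may depend on the outcome, but not on $i$, $t$ or $T$.

*Step 1: the input is close to filtered white noise.* Put $\chi_t=g_t^2+\xi_t^2$. Since $\varepsilon_{T_i}\le16^{-i}$, Doob's inequality, (6) and the Borel–Cantelli lemma give, for large $i$,

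$$\sup_{t\ge T_i}\|\theta_t-\theta\|_{\mathcal X}\le i16^{-i},\qquad \sum_{t\ge T_i}\|\kappa_t\|^2\chi_t\le i^216^{-2i}.\tag{10}$$

Thus Lemma 4 applies with a single constant in all late stages. Similarly, Lemma 3 gives, for large $i$ and all $T$,

$$\|g^i\|_{[T]}+\|hg^i\|_{[T]}\le i\sqrt T,\qquad \|(h-\hat h_{T_i})g^i\|_{[T]}\le i16^{-i}\sqrt T,\qquad \|Y_ig^i\|_{[T]}\le Ci^2\sqrt T.\tag{11}$$

For the last two bounds, the lemma is applied conditionally on $\mathcal F_{T_i}$.

Consider a step $t$ of a late stage $i$, and write $\pi_{t+1}-\pi_t=\zeta^tp_t$. With $\tilde S=S_{t+1}^{\tilde\pi}$ and $x=P_ig_t+4^{-i}\xi_t$, we have

$$p_t=x+\zeta R_{\theta_{t+1}}\tilde S(\theta_{t+1}).$$

Let $s=S_t^{\pi_t}(\theta_t)$. Its constant term is $s_0=y_t-\nu_t$, so

$$\zeta\tilde S(\theta_t)=(s-s_0\hat A_t)+\hat h_tx+(1-\hat A_t)\nu_t.$$

By (8), the first bracket is divisible by $\hat A_t$. Therefore

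$$R_{\theta_t}\tilde S(\theta_t)=R_{\theta_t}\frac{\hat h_tx+(1-\hat A_t)\nu_t}{\zeta}.\tag{12}$$

The map $\tilde S$ is linear from $H_2\times H_2$ to $\ell^\infty$. Split it as $S'+S''$, where $S'$ is the predictable map obtained by setting $g_t=\xi_t=0$. The stage has not failed at time $t$, so Cauchy–Schwarz gives

$$\|S'\|\le C2^iw_t,\qquad \|S''\|\le i|g_t|+|\xi_t|+|\nu_t|.$$

Use $\theta_{t+1}-\theta_t=\kappa_tg_t$ to expand $R_\vartheta S'(\vartheta)$ to first order and $R_\vartheta S''(\vartheta)$ to zeroth order about $\theta_t$. Together with (12), this yields

$$p_t=V_ig_t+b_tg_t+b_t'\xi_t+w_tc_tg_t+\rho_t.\tag{13}$$

Here $b_t=V_{\theta_t}(P_i)-V_i$, and $b_t'$ is the coefficient of $\xi_t$ coming from $x$ and (12). The term $w_tc_tg_t$ collects the first-order term and the contribution of $\nu_t-g_t$ to (12). The polynomials $b_t,b_t',c_t$ are defined and predictable at every control step, on every outcome. In late stages they and $\rho_t$ have degree at most $n$. By Lemma 4, (6) and (10),

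$$\|b_t\|\le Ci^216^{-i},\quad \|b_t'\|\le C4^{-i},\quad \|c_t\|\le C2^i\|\kappa_t\|,\quad \|\rho_t\|\le C2^i\big(w_t\|\kappa_t\|^2+\|\kappa_t\|\big)\chi_t.$$

For large $i$, then, the degrees are at most $i$, and throughout the stage $\|b_t\|,\|b_t'\|\le3^{-i}$ and $\sum\|c_t\|^2\le9^{-i}$. Replace $b_t,b_t',c_t$ by zero outside stage $i$, and from the first time one of these deterministic bounds would fail. This preserves predictability and changes nothing within late stages. We can now apply Lemma 3, with $f=1$ and $f=h$, to each of their $i+1$ coefficients. The resulting suprema have total $L^2(\mathbb P)$ norm $O(i3^{-i})$.

For the remainder, (10), Cauchy–Schwarz and $\sum_{t<T}\chi_t=O(T)$ give $\sum_{t<T}\|\rho_t\|\le Ci8^{-i}w_T$, summed over the stage. Also $\|h\rho_t\|\le C\|\rho_t\|$.

Let $E^i_T=\sum\zeta^t(p_t-V_ig_t)$, summed over the steps $t<T$ of stage $i$. The Borel–Cantelli lemma now gives, for large $i$ and all $T$,

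$$\|E_T^i\|+\|hE_T^i\|_{[T]}\le2^{-i}w_T,\tag{14}$$

where $w_T$ uses the value of $\tau$ in stage $i$.

*Step 2: only finitely many stages fail.* Suppose otherwise. Take a large $j$ such that stage $j$ follows an exploration. Let $i\ge j$ be the next stage to fail, at time $T$. By (10), $\theta_T$ is regular, so the signal threshold was exceeded. We have

$$\pi_T=\pi_{T_j}+\sum_{l=j}^i\big(V_l[g^l]_T+E_T^l\big).$$

Since $\|\pi_{T_j}\|_\infty\le\sqrt\tau$ and $\|V_l\|_\infty\le Cl$, (11) and (14) give

$$\|\pi_T\|+\|hv\|_{[T]}\le Ci^3w_T.\tag{15}$$

To bound $y$, put $s=\mathsf S^T(A[y]_T)$, $q=R_\theta s$ and $Y^+=(s+hq)/A\in H_2$. Then

$$A\big([y]_T-\zeta^TY^+\big)=[hv+d]_T-\zeta^Thq.$$

Since $|A|$ is bounded below on $\mathbb T$, this implies $\|y\|_{[T]}\le C(\|hv+d\|_{[T]}+\|q\|)$. Also $s=\mathsf S^T(h\pi_T)-S_T^{\pi_T}(\theta)$. Comparing with (8) and using Lemma 4, we find

$$\|q\|\le C\|\pi_T\|+C\|\theta-\theta_T\|\big(\|\pi_T\|+\|y\|_{[T]}\big).$$

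For large $j$, the term in $\|y\|_{[T]}$ can be absorbed. With (15), we obtain $\|\pi_T\|+\|y\|_{[T]}\le Ci^3w_T<2^iw_T$, a contradiction.

*Step 3: the errors have zero power.* After the last failure, $\tau$ is constant. Fix a large $m$ beyond that failure and set

$$v^\circ=\sum_{l\ge m}V_lg^l,\qquad y^\circ=\sum_{l\ge m}Y_lg^l.$$

Each stage contributes a polynomial to $v-v^\circ$, and the bounds (14) are summable. Hence $\operatorname{rms}(v-v^\circ)=\operatorname{rms}(h(v-v^\circ))=0$. Since $\hat A_{T_l}Y_l=\hat h_{T_l}V_l+1$,

$$A(y-y^\circ)=h(v-v^\circ)+d-g^{\ge T_m}+\sum_{l\ge m}\big((h-\hat h_{T_l})V_l-(A-\hat A_{T_l})Y_l\big)g^l.$$

The last sum has zero rms by the same reasoning, using (10) and (11). By (6) and (10), a late stage $l$ contributes at most $4^ll^216^{-2l}$ to $\sum(\nu_t-g_t)^2/w_t^2$. Kronecker's lemma and (7) give $\operatorname{rms}(d-g)=0$. Thus $\operatorname{rms}(A(y-y^\circ))=0$.

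The signal $y-y^\circ$ grows at most polynomially, by the stopping rule, (11) and $T_i\ge2^i$. On such signals, a factor $\zeta-\lambda$ with $|\lambda|<1$ is inverted by $\sum_{j\ge0}\lambda^j\mathsf S^{j+1}$. This operator preserves zero rms, as does multiplication by $1/\Theta$. We conclude that

$$\operatorname{rms}(y-y^\circ)=\operatorname{rms}(u-Wv^\circ)=0.\tag{16}$$

*Step 4: the designs approach the optimum.* We first show that the pairs $F_\theta(P)$ are dense among the feasible pairs. Write $(h,WA)=O\,(I_1,I_2)$, with $O$ outer and $|I_1|^2+|I_2|^2=1$ on $\mathbb T$. By regularity and Lemma 2, $I_1$ and $I_2$ have no nonconstant common inner factor.

The difference of two feasible pairs has the form $\phi\,(I_1,I_2)$, where $\phi$ is a quotient of $H_2$ functions with boundary values in $L^2$. Its reduced inner denominator divides both $I_1$ and $I_2$, so $\phi\in H_2$. On the other hand, for polynomials $Q$,

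$$F_\theta(DQ)-F_\theta(0)=Q\,(O/\Theta)\,(I_1,I_2).$$

Since $O/\Theta$ is outer, density follows from Beurling's theorem.

Let $G_i$ be the element of least norm in the convex set $F_\theta(\mathcal P_i)$. These sets increase, so $\|G_i\|^2\downarrow J^*$. Every $F$ in the $i$th set satisfies

$$\|F-G_i\|^2\le\|F\|^2-\|G_i\|^2.$$

Taking $F=G_{i-1}$ shows that $\sum\|G_i-G_{i-1}\|^2<\infty$. By (10), the maps $F_{\theta_{T_i}}$ and $F_\theta$ differ by at most $Ci^216^{-i}$ on $\mathcal P_i$. Taking $F=F_\theta(P_i)$ therefore gives $\|F_i-G_i\|^2\le Ci^216^{-i}$. Hence

$$\|F_i\|^2\to J^*,\qquad \sum_i\|F_i-F_{i-1}\|^2<\infty.\tag{17}$$

*Step 5: the average cost.* For $i>m$ and $T_i\le T\le T_{i+1}$, the first $T$ coefficients of $(y^\circ,Wv^\circ)$ are those of

$$\sum_{l=m}^{i-2}F_lg^l+F_{i-1}g^{\ge T_{i-1}}+(F_i-F_{i-1})g^{\ge T_i}.$$

Since $T\ge N_{i-1}$, (9) bounds the first two terms by $(\|F_{i-1}\|+o(1))\sqrt T$ for large $i$.

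For the third term, let $Z_i=\sup_T\|(F_i-F_{i-1})g^{\ge T_i}\|_{[T]}^2/T$. Lemma 3 gives $\mathbb E[Z_i\mid\mathcal F_{T_i}]\le C_0\|F_i-F_{i-1}\|^2$, with $C_0$ absolute. For each $K$, the sum of $Z_i$ over the indices with $\sum_{l\le i}\|F_l-F_{l-1}\|^2\le K$ thus has finite mean. By (17), $Z_i\to0$.

Therefore $\operatorname{rms}(y^\circ,Wv^\circ)^2\le J^*$, and (16) completes the proof. ∎

### 5.5 Example: A Non-Gaussian Prior

Under a Gaussian prior satisfying (3), one filter $W$ suppresses the peaks of almost every realization. Other priors can hide the locations of those peaks.

**Proposition 2.** *For $A=1-2\zeta$, there is a non-Gaussian law of $B$ under which $J^*<\infty$ almost surely, while every controller has $\sup_TJ_T=\infty$ almost surely.*

**Proof.** Let $\phi_L=L((1+\zeta)/2)^L$, so that $\int\log(1+|\phi_L|)=O(L^{-1/2}\log^{3/2}L)$. Choose integers $L_j\ge(j+\sum_{l<j}L_l)^2$ that make these integrals summable. Choose integers $t_j\ge\max(L_j^2,2t_{j-1})$, with $t_1$ large. For independent uniform points $\gamma_j\in\mathbb T$, set

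$$f_j(\zeta)=\phi_{L_j}(\gamma_j\zeta)+\phi_{L_j}(\bar\gamma_j\zeta),\qquad B=\zeta+\sum_j\zeta^{t_j}f_j.$$

Every realization has bounded type and satisfies $B(1/2)\ne0$. Theorem 1, applied to a point mass, gives $J^*<\infty$.

Fix a controller. Choose $s_j\in[t_j/2,t_j]$ to minimize the energy of $u$ on $[s_j-L_j,s_j)$, and let $u^j=[u]_{s_j}$. This polynomial is measurable with respect to $\mathcal H_j=\sigma(d,\xi,\gamma_1,\dots,\gamma_{j-1})$.

Work on the event $\sup_TJ_T<\infty$. The minimized energy is then $O(L_j)$. Equation (2) up to time $2t_j$ gives $\|f_ju\|_{[t_j]}^2=O(L_jt_j)$. Since $f_j$ has degree at most $L_j$ and $\|f_j\|_\infty\le2L_j$, it follows that

$$\|f_ju^j\|^2=O(L_jt_j).\tag{18}$$

Because $1/A\notin H_2$, every limit in Lemma 1 has $U^d\ne0$. Hence

$$\liminf_j\ t_j^{-1}\int|u^j|\,|[d]_{t_j}|>0.$$

By Fatou's lemma, $t_j^{-2}\int|[d]_{t_j}|^4$ is bounded along a subsequence. Along it, Hölder's inequality shows that the set $\{\zeta\in\mathbb T:|u^j|^2\ge ct_j\}$ has measure at least $c$, for some $c>0$.

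For these $j$, consider the arc of length $L_j^{-1/2}$ centered at $\gamma_j$. Given $\mathcal H_j$, with probability at least $c/2$, at least a fraction $c/2$ of the arc lies in that set. Also $|f_j|\ge L_j/2$ on the arc, except with probability $O(L_j^{-1/2})$. When both occur, $\|f_ju^j\|^2\ge c'L_j^{3/2}t_j$.

The conditional probabilities of the events $\|f_ju^j\|^2\ge L_j^{5/4}t_j$ therefore do not tend to zero. By the conditional Borel–Cantelli lemma, these events occur infinitely often. This contradicts (18). ∎

## 6. Conclusion

For the Gaussian plant models of Definition 1, ignorance of the plant costs nothing in long-run average performance. What limits control is the variance condition (3), which is much weaker than membership in $H_\infty$. When it fails, even a controller that knows the plant cannot stabilize an unstable realization.

These results give no bound on transients or on expected cost, and the controller uses the full posterior and an implicitly defined dwell time. Finite-time guarantees, multivariable plants, and denominators that are discontinuous or vanish on the unit circle are not covered.
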